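# Interpolation for Dynamic Epistemic Logic with Common Knowledge over S5: From Public Announcements to All Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Dynamic Epistemic Logic with common knowledge (DELC), over S5 models and finite S5 event models, has the Craig interpolation property, for atoms and agents simultaneously. We then prove that DELC is the least bisimulation-invariant logic with Craig interpolation that extends Public Announcement Logic with common knowledge. Indeed, every DELC-formula is, up to equivalence, the only interpolant of an implication whose sole events are public announcements. The proofs rest on a normal form, which also shows that factual change adds no expressive power to DELC. Finally, with at least two agents, DELC is strictly less expressive than epistemic PDL, and yet is contained in no language generated by finitely many connectives definable in monadic second-order logic.

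**Keywords:** dynamic epistemic logic · common knowledge · event models · Craig interpolation · Beth definability · expressive power

## 1. Introduction

Public Announcement Logic describes how knowledge changes when all agents openly receive the same information. Dynamic Epistemic Logic (DEL) replaces announcements by event models, in which agents may be uncertain about what is happening (Baltag, Moss and Solecki, 1998; van Ditmarsch, van der Hoek and Kooi, 2007). As long as only individual knowledge is considered, both logics translate into static epistemic logic and inherit its interpolation property. Once common knowledge is added, this translation is lost. We write PALC and DELC for the two logics with common knowledge. Throughout, there are finitely many agents, event models are finite, and all relations, in epistemic models and in event models alike, are equivalence relations.

From a proof-theoretic perspective, Lerouvillois and Poggiolesi (2026a, 2026b) argue that updates should be represented in the structure of derivations. To pass from announcements to arbitrary events, they add an *event store* to their hypersequents, and they propose common knowledge as a next step. Now, one of the main benefits expected of a structural calculus is the extraction of interpolants. For static multi-agent S5, Bílková, Fussner and Kuznets (2025) use a closely related calculus to obtain interpolants that contain only shared atoms and shared agents. This raises two questions which precede the design of any calculus. Does DELC have interpolants at all? And is the passage from announcements to arbitrary events a free choice, or is it already needed to express the intermediate steps of reasoning about announcements?

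Earlier work leaves both questions unanswered. Over arbitrary Kripke models, interpolation fails for common knowledge (Studer, 2009) and for test-free propositional dynamic logic (Gattinger, 2026). It holds for full propositional dynamic logic, PDL (Borzechowski et al., 2025), and for PDL with converse (Kloibhofer, Trucco Dalmas and Venema, 2025). DELC translates into epistemic PDL, that is, PDL with the agents' relations as atomic programs (van Benthem, van Eijck and Kooi, 2006; Baltag, Moss and Solecki, 2022). But this gives no way of bringing an interpolant back into DELC. Indeed, Baltag, Moss and Solecki (2022, Section 1) ask whether epistemic PDL is stronger than their logics of events.

This paper answers both questions. First, DELC has Craig interpolation for atoms and agents (Theorem 6). Second, every bisimulation-invariant logic that extends PALC and has Craig interpolation contains all of DELC (Theorem 9). Thus DELC can be characterised without mentioning event models: it is what PALC becomes when the missing interpolants are added. We also show that, with at least two agents, this closure is strictly weaker than epistemic PDL (Theorem 10). This settles the question of Baltag, Moss and Solecki for S5 event models; we make no claim about event models with arbitrary relations. Under the same assumption, no finite set of static connectives definable in monadic second-order logic is sufficient to express DELC (Theorem 12).

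For the first question, our starting point is a feature of the framework of Lerouvillois and Poggiolesi (2026b): its indices and its event store describe the same kind of object, namely one partition for each agent. We use this to let the *worlds* described by one side of an implication serve as *events* for the other side. The resulting event model is inserted into a construction by inseparable pairs, in the manner of Smoryński (1978); see also the mosaic method of Benedikt, ten Cate and Vanden Boom (2016). The main obstacle is that the interpolant must say which event has been reached, whereas an updated model keeps no record of this. We show how to create such a record by epistemic means alone.

For the second question, we reverse the exchange and encode events in worlds, so that a public announcement can carve out the updated model. Characterisations by least extensions with interpolation have been obtained for other logics by ten Cate (2005) and by Gheerbrant and ten Cate (2009), and we borrow the form of our statement from them.

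We proceed as follows. *Section 2* fixes the language and its semantics. *Section 3* introduces reachability formulas, and *Section 4* shows that they have exactly the expressive power of DELC. *Section 5* proves interpolation and *Section 6* proves minimality. *Section 7* compares DELC with static logics, and *Section 8* mentions some remaining questions.

## 2. Dynamic Epistemic Logic with Common Knowledge

We fix a countably infinite set $P$ of atoms and a finite non-empty set $\mathcal A$ of agents. We also fix a family of non-empty subsets of $\mathcal A$, called *groups*, which contains $\mathcal A$ and all singletons. Our results therefore cover both usual conventions: common knowledge for every set of agents, and common knowledge for $\mathcal A$ only.

**Definition 1 (Formulas of DELC).** Formulas are given by
$$A ::= p \mid \bot \mid \neg A \mid A\wedge A \mid C_G A \mid [\mathsf E,e]A ,$$
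where $p\in P$ and $G$ is a group. Here $\mathsf E=(E,\{\sim_a\}_{a\in\mathcal A},\mathrm{pre})$ is an *event model*: $E$ is a finite set containing $e$, each $\sim_a$ is an equivalence relation on $E$, and $\mathrm{pre}$ assigns a previously constructed formula to each event.

We write $K_a$ for $C_{\{a\}}$, and $\hat K_a$, $\hat C_G$, $\langle\mathsf E,e\rangle$ for the dual modalities. PALC is the fragment in which every event model has a single event. If that event has precondition $B$, we write $\langle !B\rangle$ for $\langle\mathsf E,e\rangle$.

The *vocabulary* of a formula consists of its atoms and of the agents in the subscripts of its operators $C_G$, including those inside preconditions. The relations of the other agents have no effect on its truth.

**Definition 2 (Semantics).** A *model* is a tuple $\mathcal M=(W,\{\sim_a\}_{a\in\mathcal A},V)$, where each $\sim_a$ is an equivalence relation on $W$ and $V$ is a valuation. The classes of $\sim_a$ are called *$a$-cells*. A *$G$-path* is a finite sequence, possibly with no steps, in which every step follows $\sim_a$ for some $a\in G$. We write $w\sim_G v$ if a $G$-path joins $w$ to $v$, and call the classes of $\sim_G$ *$G$-components*. Besides the Boolean clauses, we have:

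- $\mathcal M,w\vDash C_GA$ iff $\mathcal M,v\vDash A$ for all $v\sim_G w$;
- $\mathcal M,w\vDash[\mathsf E,e]A$ iff $\mathcal M,w\vDash\mathrm{pre}(e)$ implies $\mathcal M\times\mathsf E,(w,e)\vDash A$.

The worlds of $\mathcal M\times\mathsf E$ are the pairs $(w,e)$ with $\mathcal M,w\vDash\mathrm{pre}(e)$. We have $(w,e)\sim_a(v,f)$ iff $w\sim_a v$ and $e\sim_a f$, and $(w,e)$ satisfies the same atoms as $w$. We write $A\vDash B$ if every pointed model of $A$ satisfies $B$.

To state minimality, we need a general notion of logic. For $Q\subseteq P$, two pointed models are *$Q$-bisimilar* if they are linked by a bisimulation for all the relations and for the atoms in $Q$.

**Definition 3 (Logics and interpolation).** A *bisimulation-invariant logic* is a set of formulas, each equipped with a finite set $Q$ of atoms and a class of pointed models closed under $Q$-bisimilarity. We write $\mathcal L\preceq\mathcal L'$ if every formula of $\mathcal L$ is equivalent to a formula of $\mathcal L'$ with no additional atoms.

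The logic $\mathcal L$ has *Craig interpolation* if, whenever $A\vDash B$ in $\mathcal L$, some $I\in\mathcal L$ whose atoms are common to $A$ and $B$ satisfies $A\vDash I\vDash B$.

A formula $D$ *implicitly defines* an atom $x$ from a finite set $Q$ if any two pointed models of $D$ that differ only on atoms outside $Q$ agree on $x$ at their point. The logic $\mathcal L$ has the *projective Beth property* if, whenever $D\in\mathcal L$ does so, some $I\in\mathcal L$ with atoms in $Q$ agrees with $x$ on all pointed models of $D$.

Both PALC and DELC are bisimulation-invariant (van Ditmarsch, van der Hoek and Kooi, 2007). Note that Definition 3 does not require a logic to be closed under substitution or under any connective.

## 3. Reachability Formulas

To evaluate $\langle\mathsf E,e\rangle\hat C_GA$, one walks through worlds and events at the same time, with the same agent responsible for both moves. At the end of the walk, one tests the formula $A$. It will be convenient to test instead the *event* at which the walk ends.

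**Definition 4 (The language RL).** *Reachability formulas* are given by
$$A ::= p\mid\bot\mid\neg A\mid A\wedge A\mid \mathsf R_G(\mathsf E,e,F),$$
where $\mathsf E$ is an event model with previously constructed preconditions in RL, $e\in E$ and $F\subseteq E$. We put $\mathcal M,w\vDash\mathsf R_G(\mathsf E,e,F)$ iff $(w,e)$ belongs to $\mathcal M\times\mathsf E$ and a $G$-path in $\mathcal M\times\mathsf E$ leads from $(w,e)$ to some $(v,f)$ with $f\in F$. Such a path is a *witness*.

Preconditions count as subformulas. The *depth* of a formula is the nesting depth of $\mathsf R$, and its vocabulary is defined as before.

This operator is a variant of the automata modalities of Kooi and van Benthem (2004) and of the action-model relativised common knowledge of Wáng and Ågotnes (2015). What matters here is that the relations of $\mathsf E$ are equivalence relations.

**Example 1.** Let $\mathsf E$ consist of two events $e,f$ that no agent can distinguish, with $\mathrm{pre}(e)=A$ and $\mathrm{pre}(f)=A\wedge B$. Then $\mathsf R_G(\mathsf E,e,\{f\})$ says that a $G$-path of $A$-worlds leads to a $B$-world. For $A=\top$, this is $\hat C_GB$.

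The translation from DELC into RL is the familiar argument by event composition. It also applies to event models *with factual change*. These provide formulas $\mathrm{post}(d,p)$, equal to $p$ for all but finitely many $p$, and make $p$ true at $(w,d)$ iff $\mathrm{post}(d,p)$ is true at $w$.

**Lemma 1.** *Every formula of DELC is equivalent to a formula of RL with no larger vocabulary. Every formula of DELC with factual change is also equivalent to a formula of RL.*

*Proof.* We use induction on formulas. By Example 1, it suffices to express $\langle\mathsf D,d\rangle B$ by an RL-formula $B^d$, assuming that $B$ and the formulas in $\mathsf D$ belong to RL. We define $B^d$ by induction on $B$, for all $d\in D$ at once:
$$p^d=\mathrm{pre}(d)\wedge p,\qquad \bot^d=\bot,\qquad(\neg B)^d=\mathrm{pre}(d)\wedge\neg B^d,\qquad (B_1\wedge B_2)^d=B_1^d\wedge B_2^d,$$
$$\mathsf R_G(\mathsf E,e,F)^d=\mathsf R_G\big((\mathsf D;\mathsf E),(d,e),D\times F\big).$$
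Here $(\mathsf D;\mathsf E)$ has domain $D\times E$, componentwise relations, and $\mathrm{pre}(d',e')=\mathrm{pre}(e')^{d'}$. By the inductive hypothesis, $((w,d'),e')\mapsto(w,(d',e'))$ is an isomorphism between the frames of $(\mathcal M\times\mathsf D)\times\mathsf E$ and $\mathcal M\times(\mathsf D;\mathsf E)$. This justifies the last clause. With factual change, put $p^d=\mathrm{pre}(d)\wedge\mathrm{post}(d,p)$. ∎

We shall twice have to assemble a model from finite descriptions of worlds. The description of a world records what is true there and what each agent considers possible there.

**Definition 5 (Types).** A finite set $\Phi$ of RL-formulas is *closed* if it is closed under subformulas and, together with $\mathsf R_G(\mathsf E,e,F)$, contains $\mathsf R_G(\mathsf E,e',F)$ for all $e'\in E$.

The *$\Phi$-type* of $(\mathcal M,w)$ consists of the set $t^0$ of formulas of $\Phi$ true at $w$ and, for each agent $a$ in the vocabulary of $\Phi$, the set $t^a$ of formulas of $\Phi$ true somewhere in the $a$-cell of $w$. By a *type* we always mean the type of some pointed model. We write $B\in t$ for $B\in t^0$. We put $t\equiv_a s$ if either $a$ is not in the vocabulary of $\Phi$ or $t^a=s^a$.

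Every formula belongs to a least closed set, which has the same vocabulary. There are finitely many $\Phi$-types, each $\equiv_a$ is an equivalence relation, and worlds in one $a$-cell have $\equiv_a$-related types.

**Lemma 2.** *Let $\Phi$ be closed, and let $\ell$ label the worlds of a model $\mathcal N$ with $\Phi$-types. Suppose that:*

1. *an atom of $\Phi$ is true at $x$ iff it belongs to $\ell(x)$;*
2. *$x\sim_a y$ implies $\ell(x)\equiv_a\ell(y)$;*
3. *if $\mathsf R_G(\mathsf E,e,F)\in\ell(x)$, then there is a $G$-path $(x,e)=(x_0,e_0),\dots,(x_l,e_l)$, for the componentwise relations, with $e_l\in F$ and $\mathrm{pre}(e_j)\in\ell(x_j)$ for all $j$.*

*Then, for all $B\in\Phi$, we have $\mathcal N,x\vDash B$ iff $B\in\ell(x)$.*

*Proof.* We use induction on $B$. Atoms are covered by (1). The Boolean cases hold because every type is realised in some model. Let $B=\mathsf R_G(\mathsf E,e,F)$. By the inductive hypothesis, $(y,e')$ belongs to $\mathcal N\times\mathsf E$ iff $\mathrm{pre}(e')\in\ell(y)$. So (3) gives the direction from right to left.

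Conversely, let $(x_0,e_0),\dots,(x_l,e_l)$ be a witness for $B$ at $x$, and put $B_j=\mathsf R_G(\mathsf E,e_j,F)$. We show $B_j\in\ell(x_j)$ by downward induction. For $j=l$, this holds since $\mathrm{pre}(e_l)$ entails $B_l$. Suppose that $B_{j+1}\in\ell(x_{j+1})$, and let $a\in G$ be the agent of step $j$. By reflexivity and (2), $B_{j+1}\in\ell(x_{j+1})^a=\ell(x_j)^a$. A world realising $\ell(x_j)$ therefore satisfies $\mathrm{pre}(e_j)$ and has a $B_{j+1}$-world in its $a$-cell. Since $e_j\sim_ae_{j+1}$, it satisfies $B_j$. ∎

## 4. From Reachability Formulas Back to Events

We now translate RL into DELC. We first explain the idea, and then give the construction.

If factual change were available, we could mark the events of $F$ with an atom. Without it, the only available marks are patterns of ignorance. Such a pattern can be produced only near a cell in which some atom takes both values, and there may be no such cell near the end of the witness. We shall therefore extend the event model so that a walk which has reached $F$ can travel on to such a cell and display the pattern there.

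This journey may require agents outside $G$. We must then prevent those agents from being used to reach $F$ in the first place. The non-inclusion condition in the next definition serves this purpose.

**Definition 6 (Routes).** A *route from $G$* of length $k$ is a tuple $\rho=(G_0,\dots,G_k;a,p)$, where $G_0=G$, the $G_i$ are groups, $a\in G_k$, $p\in P$, and
$$G_{i-1}\not\subseteq G_i\qquad(1\le i\le k).$$
The route is *open* at $w$ if $\mathcal M,w\vDash\hat C_{G_0}\cdots\hat C_{G_k}(\neg p\wedge\hat K_ap)$.

**Lemma 3.** *Suppose that $A\in\mathrm{RL}$ is not constant on the $G$-component of $w$. Then some route $(G,G_1,\dots,G_k;a,p)$ is open at $w$, where $k$ is at most the depth of $A$, and $p,G_1,\dots,G_k$ occur in $A$.*

*Proof.* We use induction on $A$, for all $G$ and $w$. Let $X$ be the $G$-component of $w$.

If $A=p$, take a $G$-path in $X$ between worlds that disagree on $p$. Some step, say by $a\in G$, changes the value of $p$. Hence $(G;a,p)$ is open at $w$. The case $A=\bot$ does not arise. If $A$ is a negation or a conjunction, an immediate subformula is not constant on $X$, and the inductive hypothesis applies.

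Let $A=\mathsf R_H(\mathsf E,e,F)$. If some precondition of $\mathsf E$ is not constant on $X$, the inductive hypothesis applies again. So assume that all are constant on $X$, and choose $u,v\in X$ with $A$ true at $u$ and false at $v$.

First, $G\not\subseteq H$. Indeed, $\mathrm{pre}(e)$ holds throughout $X$, so $(v,e)\sim_G(u,e)$. If $G\subseteq H$, this would make $A$ true at $v$.

Second, some precondition of $\mathsf E$ is not constant on the $H$-component of $u$. Otherwise, let $e_0,\dots,e_l$ be the events of a witness at $u$. Their preconditions would all hold at $u$, hence at $v$, and $(v,e_0),\dots,(v,e_l)$ would be a witness at $v$.

By the inductive hypothesis for that precondition, a route from $H$ is open at $u$. Prefixing $G$ to it gives the required route. ∎

**Definition 7 (The event model $\mathsf E_\rho$).** Consider $\mathsf R_G(\mathsf E,e,F)$ with $|G|\ge2$, and a route $\rho=(G_0,\dots,G_k;a,p)$ from $G$. Choose agents
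$$a_i\in G_{i-1}\setminus G_i\quad(1\le i\le k),\qquad a_{k+1}=a,\qquad a_0\in G_0\setminus\{a_1\}.$$
Then $a_{i+1}\in G_i$ and $a_i\ne a_{i+1}$ for $0\le i\le k$. Put $b=a_k$, so that $b\neq a$. The model $\mathsf E_\rho$ has the following events:

- the events of $\mathsf E$, with their preconditions;
- for each $f\in F$, a *door* $f'$ with precondition $\mathrm{pre}(f)$;
- events $g_0,\dots,g_k$ with precondition $\top$;
- for each event $x$ listed so far, a *tail* $x^*$ with precondition $\mathrm{pre}(x)\wedge\neg p$;
- one event $g_{k+1}$, which has no tail, with precondition $\neg p\wedge\hat K_ap$.

Its relations are the least equivalence relations that extend those of $\mathsf E$ and satisfy
$$f\sim_{a_1}f',\qquad f'\sim_{a_0}g_0,\qquad g_{i-1}\sim_{a_i}g_i\quad(1\le i\le k+1),\qquad x\sim_bx^*.$$
Finally, we put
$$\mu=\neg p\wedge K_b\hat K_ap,\qquad\Theta_\rho=\langle\mathsf E_\rho,e\rangle\,\hat C_{G_0}\cdots\hat C_{G_k}\,\mu .$$

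Since consecutive agents $a_i$ are different, the cells of $\mathsf E_\rho$ are easily listed. Each door $f'$ joins the $a_1$-cell of $f$. The doors and $g_0$ form one $a_0$-cell. For $1\le i\le k+1$, the events $g_{i-1}$ and $g_i$ form an $a_i$-cell. Each tail $x^*$ then joins the $b$-cell of $x$. All other new cells are singletons, and no two cells of $\mathsf E$ are merged.

**Lemma 4.** *The formula $\Theta_\rho$ entails $\mathsf R_G(\mathsf E,e,F)$. The converse holds at every world at which $\rho$ is open.*

*Proof.* We first show that, in $\mathcal M\times\mathsf E_\rho$, the formula $\mu$ holds exactly at the worlds $(v,g_{k+1})$.

Such a world falsifies $p$, and every world in its $b$-cell has the form $(u,g_{k+1})$. By the precondition of $g_{k+1}$, there is a $p$-world $u'\sim_au$, and $(u,g_{k+1})\sim_a(u',g_k)$. So $\mu$ holds. Any other world falsifying $p$ has the form $(v,x)$ or $(v,x^*)$, where $x$ has a tail. Then $(v,x^*)$ exists and lies in its $b$-cell. The $a$-cell of $(v,x^*)$ contains only worlds $(u,x^*)$, all of which falsify $p$. So $\mu$ fails.

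Now suppose that $\Theta_\rho$ holds at $w$. There is a path from $(w,e)$ to some $(v,g_{k+1})$, divided into phases $0,\dots,k$, where phase $i$ is a $G_i$-path. Replacing each $(u,x^*)$ by $(u,x)$ preserves every step, so we may assume that the path avoids tails. Give level $-1$ to the events of $\mathsf E$, level $0$ to the doors, and level $i$ to $g_i$. A step changes the level by at most one, and for $i\ge1$ only $a_i$ can move from level $i-1$ to level $i$.

Assume that $\mathsf R_G(\mathsf E,e,F)$ is false at $w$. Then phase $0$ stays at level $-1$. For the first step leaving that level would go from some $(u,e')$ to some $(u',f')$, with $u\sim_{a_1}u'$ and $e'\sim_{a_1}f$ in $\mathsf E$. Replacing $f'$ by $f$ would produce a witness. It follows by induction that phase $i$ stays below level $i$, because $a_i\notin G_i$ for $1\le i\le k$. So the path cannot reach $g_{k+1}$, a contradiction.

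For the converse, suppose that a witness leads from $(w,e)$ to $(v,f)$, and that
$$w\sim_{G_0}w_0\sim_{G_1}\cdots\sim_{G_k}w_k,\qquad\mathcal M,w_k\vDash\neg p\wedge\hat K_ap .$$
Since $v\sim_Gw_0$ and $a_0,a_1\in G$, we have the $G_0$-path
$$(w,e)\sim_G(v,f)\sim_{a_1}(v,f')\sim_{a_0}(v,g_0)\sim_G(w_0,g_0)\sim_{a_1}(w_0,g_1).$$
For $1\le i\le k$, we continue with the $G_i$-path
$$(w_{i-1},g_i)\sim_{G_i}(w_i,g_i)\sim_{a_{i+1}}(w_i,g_{i+1}).$$
The last world is $(w_k,g_{k+1})$, where $\mu$ holds. ∎

**Theorem 5 (Normal form).** *DELC and RL translate into each other without enlarging the vocabulary. In particular, factual change adds no expressive power to DELC.*

*Proof.* By Lemma 1, it remains to translate RL into DELC. We use induction, and the only non-trivial case is $A=\mathsf R_G(\mathsf E,e,F)$. If $G=\{a\}$, then $A$ is equivalent to
$$\mathrm{pre}(e)\wedge\bigvee\{\hat K_a\mathrm{pre}(f): f\in F,\ f\sim_ae\}.$$

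Let $|G|\ge2$. Let $\Theta$ be the disjunction of the formulas $\mathrm{pre}(e_0)\wedge\dots\wedge\mathrm{pre}(e_l)$, over all repetition-free $G$-paths $e_0,\dots,e_l$ in $\mathsf E$ from $e$ to $F$. We claim that $A$ is equivalent to
$$\Theta\vee\bigvee_\rho\Theta_\rho ,$$
where $\rho$ ranges over the finitely many routes from $G$ whose length is at most the depth of $A$ and whose atom and groups occur in $A$.

The formula $\Theta$ entails $A$, by a witness that stays over a single world. Each $\Theta_\rho$ entails $A$ by Lemma 4. Conversely, let $A$ hold at $w$. If all preconditions of $\mathsf E$ are constant on the $G$-component of $w$, then $\Theta$ holds at $w$. Otherwise one of the routes is open at $w$ by Lemma 3, and Lemma 4 gives $\Theta_\rho$.

In both cases, we finally replace the preconditions of $\mathsf E$ by their translations. The result is a DELC-formula whose atoms and agents all occur in $A$. ∎

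This contrasts with the situation for public events: public factual change does increase the expressive power of PALC over S5 (Kuijer, 2014).

## 5. Interpolation

Suppose that two formulas cannot be separated in their shared vocabulary. We want to satisfy both in a model whose worlds are pairs of types. The difficulty is that a reachability formula on the left demands a whole path, of unbounded length, along which suitable right types must be found.

To express this demand in the shared vocabulary, we regard the left types as events. They are already partitioned by the relations $\equiv_a$, so they form an event model. As the precondition of a type, we take a formula recording what it implies in the shared vocabulary.

**Theorem 6 (Craig interpolation).** *Let $A,B\in\mathrm{DELC}$ and $A\vDash B$. There is $I\in\mathrm{DELC}$ such that $A\vDash I\vDash B$, and every atom and agent in the vocabulary of $I$ belongs to the vocabularies of both $A$ and $B$.*

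*Proof.* By Theorem 5, we may work in RL. Call a formula *shared* if its vocabulary is contained in those of both $A$ and $B$. Let $\Phi_1$ and $\Phi_2$ be the least closed sets containing $A$ and $B$, respectively. Let $T_i$ be the set of $\Phi_i$-types, and write $\mathrm{tp}_i(w)$ for the $\Phi_i$-type of a world $w$ in a given model.

A pair $(t,s)\in T_1\times T_2$ is *separable* if some shared formula is true at all pointed models of $\Phi_1$-type $t$ and false at all those of $\Phi_2$-type $s$. For each separable pair, choose such a formula $I_{t,s}$. Let $W$ be the set of inseparable pairs, and put
$$J_t=\bigwedge\{I_{t,s}: s\in T_2,\ (t,s)\notin W\}.$$
For every world $w$ of every model, we have:

- (a) $w$ satisfies $J_{\mathrm{tp}_1(w)}$;
- (b) if $w$ satisfies $J_t$, then $(t,\mathrm{tp}_2(w))\in W$.

In particular, $(\mathrm{tp}_1(w),\mathrm{tp}_2(w))$ always belongs to $W$.

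We define a model $\mathcal N$ on $W$. Put $(t,s)\sim_a(t',s')$ iff $t\equiv_at'$ and $s\equiv_as'$, and make $p$ true at $(t,s)$ iff $p\in t$ or $p\in s$. We claim that the labelling $(t,s)\mapsto t$ satisfies the conditions of Lemma 2 for $\Phi_1$.

The two members of an inseparable pair agree on every shared atom $p$, since otherwise $p$ or $\neg p$ would separate them. This gives condition (1). Condition (2) holds by definition. For (3), let $(t,s)\in W$ and $\mathsf R_G(\mathsf E,e,F)\in t$. We distinguish two cases.

*Case 1: some $c\in G$ is not in the vocabulary of $B$.* Take a pointed model $(\mathcal M,w)$ of type $t$ and a witness $(w_0,e_0),\dots,(w_l,e_l)$ in it. Put $x_j=(\mathrm{tp}_1(w_j),\mathrm{tp}_2(w_j))\in W$. Since $\equiv_c$ is universal on $T_2$, we have $(t,s)\sim_cx_0$. Hence $((t,s),e),(x_0,e_0),\dots,(x_l,e_l)$ is the required path.

*Case 2: all agents of $G$ are in the vocabulary of $B$.* Define an event model $\mathsf D$ by
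$$D=\{(e',t')\in E\times T_1:\mathrm{pre}(e')\in t'\},\qquad \mathrm{pre}(e',t')=J_{t'},$$
$$(e',t')\sim_a(e'',t'')\quad\text{iff}\quad e'\sim_ae''\text{ and }t'\equiv_at''.$$
These are equivalence relations, and $(e,t)\in D$. Consider the shared formula
$$I^*=\mathsf R_G\big(\mathsf D,(e,t),D\cap(F\times T_1)\big).$$
It holds at every world of type $t$. Indeed, by (a), a witness $(w_j,e_j)_j$ for $\mathsf R_G(\mathsf E,e,F)$ yields the witness $(w_j,(e_j,\mathrm{tp}_1(w_j)))_j$ for $I^*$.

Since $(t,s)$ is inseparable, $I^*$ must also hold at some world of type $s$. Let $(v_j,(e_j,t_j))_{j\le l}$ be a witness there, and put $x_j=(t_j,\mathrm{tp}_2(v_j))$. Each $v_j$ satisfies $J_{t_j}$, so $x_j\in W$ by (b). We have $x_0=(t,s)$, $e_0=e$, $e_l\in F$, and $\mathrm{pre}(e_j)\in t_j$ for all $j$. If step $j$ is made by $a$, then $e_j\sim_ae_{j+1}$, $t_j\equiv_at_{j+1}$ and $v_j\sim_av_{j+1}$. The last two facts give $x_j\sim_ax_{j+1}$. So $(x_j,e_j)_{j\le l}$ is the required path.

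This proves the claim. Separability is symmetric, since a separating formula can be negated. The same argument therefore applies to $(t,s)\mapsto s$ and $\Phi_2$. By Lemma 2, $A$ holds at $(t,s)$ iff $A\in t$, and $B$ holds at $(t,s)$ iff $B\in s$. As $A\vDash B$, every $(t,s)\in W$ with $A\in t$ has $B\in s$.

Finally, put $I=\bigvee\{J_t: t\in T_1,\ A\in t\}$. Then $A\vDash I$ by (a), and $I\vDash B$ by (b). ∎

**Corollary 7.** *DELC has the projective Beth property.*

*Proof.* Let $D$ implicitly define $x$ from $Q$, where we may assume $x\notin Q$. Let $D'$ and $x'$ result from renaming the atoms outside $Q$ by fresh ones. Then $D\wedge x\vDash D'\to x'$. An interpolant has its atoms in $Q$ and agrees with $x$ on all pointed models of $D$. ∎

## 6. Minimality

We now show that every formula of DELC is needed as an interpolant for PALC.

The idea is to label worlds with events, using auxiliary atoms, and then to announce that the precondition of the current label holds. A path surviving this announcement describes a path in the updated model. However, one world may have to start witnesses for several events, while also lying on witnesses started elsewhere. We resolve these conflicts by giving each world $|E|$ labels, which together form a permutation of $E$. The resulting model is a product with a group, in the spirit of the Cayley graph coverings of Otto (2004).

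**Lemma 8.** *Let $A\in\mathrm{RL}$, and let $Q$ be its set of atoms. There are a formula $\mathrm{Def}_A\in\mathrm{PALC}$ and an atom $x_A\notin Q$ such that:*

- *(i) $\mathrm{Def}_A\vDash x_A\leftrightarrow A$;*
- *(ii) every pointed model is $Q$-bisimilar to a pointed model of $\mathrm{Def}_A$.*

*Proof.* Let $\Phi$ be the least closed set containing $A$, and take a fresh atom $x_B$ for each $B\in\Phi$. Call $\beta=(G,\mathsf E,F)$ a *block* if the formulas $\beta_e=\mathsf R_G(\mathsf E,e,F)$, for $e\in E$, belong to $\Phi$. For each block, take fresh atoms $q^\beta_{i,e}$ for $i,e\in E$. We read $q^\beta_{i,e}$ as "the $i$-th label is $e$". Omitting the superscript, put
$$X_i=\bigvee_{e\in E}(q_{i,e}\wedge x_{\mathrm{pre}(e)}),\qquad Y_i=\bigvee_{f\in F}q_{i,f}.$$
Let $\mathrm{Def}_A$ be $C_{\mathcal A}$ applied to the conjunction of the following clauses, for all formulas of $\Phi$, all blocks, and all $i,e,f\in E$:

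1. $x_p\leftrightarrow p$, $\quad\neg x_\bot$, $\quad x_{\neg B}\leftrightarrow\neg x_B$, $\quad x_{B\wedge B'}\leftrightarrow(x_B\wedge x_{B'})$;
2. $x_{\mathrm{pre}(f)}\to x_{\beta_f}$, if $f\in F$;
3. $(x_{\mathrm{pre}(e)}\wedge\hat K_ax_{\beta_f})\to x_{\beta_e}$, if $a\in G$ and $e\sim_af$;
4. $\neg(q_{i,e}\wedge q_{i,f})$, if $e\ne f$;
5. $q_{i,e}\to K_a\bigvee_{e'\sim_ae}q_{i,e'}$, if $a\in G$;
6. $x_{\beta_e}\to\bigvee_{j\in E}\big(q_{j,e}\wedge\langle!X_j\rangle\hat C_GY_j\big)$.

(i) Suppose that the clauses hold throughout an $\mathcal A$-component. We show by induction that $x_B\leftrightarrow B$ holds throughout it, for all $B\in\Phi$. Clause 1 covers atoms and Boolean connectives. Consider $\beta_e$, assuming the claim for all preconditions of its block.

If $\beta_e$ holds at $w$, then so does $x_{\beta_e}$, by clauses 2 and 3 and induction on the length of a witness. Conversely, let $x_{\beta_e}$ hold at $w$. By clause 6, there is $i$ such that $q_{i,e}$ holds at $w$ and a $G$-path $w=w_0,\dots,w_l$ of $X_i$-worlds ends in a $Y_i$-world. By clause 4 and the definition of $X_i$, each $w_j$ satisfies $q_{i,e_j}$ for exactly one event $e_j$, and it satisfies $\mathrm{pre}(e_j)$. In particular, $e_0=e$ and $e_l\in F$. By clause 5, if step $j$ is made by $a$, then $e_j\sim_ae_{j+1}$. So $(w_j,e_j)_{j\le l}$ is a witness for $\beta_e$.

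(ii) Let $\mathcal M$ be a model with domain $W$. For each block $\beta$, let $U_\beta$ be the set of permutations of its set $E$ of events, with
$$u\sim_au'\quad\text{iff}\quad u(i)\sim_au'(i)\text{ for all }i\in E.$$
Let $\mathcal N$ have domain $W\times\prod_\beta U_\beta$ and componentwise relations. At a world $(w,(u_\beta)_\beta)$, interpret the atoms of $Q$ as at $w$, make $x_B$ true iff $\mathcal M,w\vDash B$, and make $q^\beta_{i,e}$ true iff $u_\beta(i)=e$. The projection onto $W$ is a surjective $Q$-bisimulation, because any step in $\mathcal M$ can be lifted by keeping the permutations fixed. Clauses 1–5 hold everywhere by construction.

For clause 6, let $x_{\beta_e}$ hold at $(w,(u_\beta)_\beta)$, and let $(w_j,e_j)_{j\le l}$ be a witness for $\beta_e$ at $w$. Put
$$i=u_\beta^{-1}(e),\qquad u_0=u_\beta,\qquad u_{j+1}=\tau_j\circ u_j ,$$
where $\tau_j$ exchanges $e_j$ and $e_{j+1}$ and fixes all other events. Then $u_j(i)=e_j$ for every $j$. If step $j$ is made by $a$, then $\tau_j$ keeps every event in its $a$-cell, so $u_j\sim_au_{j+1}$. With the permutations of the other blocks kept fixed, the pairs $(w_j,u_j)$ thus form a $G$-path in $\mathcal N$. It starts in a $q_{i,e}$-world, consists of $X_i$-worlds, and ends in a $Y_i$-world. ∎

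Note that all announcements in $\mathrm{Def}_A$ are Boolean, and that none occurs in the scope of another.

**Theorem 9 (Minimality).**

1. *For every $A\in\mathrm{DELC}$ there are $A^-,A^+\in\mathrm{PALC}$, whose common atoms occur in $A$, such that $A^-\vDash A^+$ and every Craig interpolant of this entailment, in any bisimulation-invariant logic, is equivalent to $A$.*
2. *DELC is the least bisimulation-invariant logic above PALC, with respect to $\preceq$, that has Craig interpolation. It is also the least one that has the projective Beth property.*

*Proof.* (1) By Theorem 5, we may take $A$ in RL. Let $Q$ be its set of atoms, and put
$$A^-=\mathrm{Def}_A\wedge x_A,\qquad A^+=\mathrm{Def}'_A\to x'_A ,$$
where the primes indicate a fresh copy of all auxiliary atoms. The common atoms are those of $Q$, and $A^-\vDash A\vDash A^+$ by Lemma 8(i).

Let $I$ be an interpolant. Both $I$ and $A$ are invariant under $Q$-bisimilarity. If $A$ holds at $(\mathcal M,w)$, Lemma 8 gives a $Q$-bisimilar pointed model of $A^-$. So $I$ holds there, and hence at $(\mathcal M,w)$. If $A$ fails at $(\mathcal M,w)$, Lemma 8 gives a $Q$-bisimilar pointed model of $\mathrm{Def}'_A\wedge\neg x'_A$. So $I$ fails there, and hence at $(\mathcal M,w)$.

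(2) DELC has both properties by Theorem 6 and Corollary 7. Let $\mathrm{PALC}\preceq\mathcal L$. If $\mathcal L$ has Craig interpolation, then $\mathrm{DELC}\preceq\mathcal L$ by (1). Suppose instead that $\mathcal L$ has the projective Beth property. By Lemma 8(i), $\mathrm{Def}_A$ implicitly defines $x_A$ from $Q$. So some $I\in\mathcal L$ with atoms in $Q$ agrees with $A$ on all pointed models of $\mathrm{Def}_A$. By Lemma 8(ii), it agrees with $A$ everywhere. ∎

## 7. Comparison with Static Logics

It remains to see whether the logic singled out by Theorem 9 is a familiar static logic in another notation. In this section we assume that there are two distinct agents $a$ and $b$. Both results below use the following model.

**Definition 8 (The model $\mathcal S$).** The worlds of $\mathcal S$ are the natural numbers. The $a$-cells are $\{0\},\{1,2\},\{3,4\},\dots$, and the $b$-cells are $\{0,1\},\{2,3\},\dots$. The cells of all other agents are singletons. The atom $p$ holds at the odd numbers, $q$ holds only at $0$, and all other atoms are false everywhere.

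We begin with epistemic PDL. A program can prescribe a direction of travel, whereas every step in an event model can be retraced. A similar contrast underlies the inexpressibility of directed reachability in symmetric Datalog (Egri, Larose and Tesson, 2008). Consider the formula
$$\Pi=\langle(a;\,p?;\,b;\,\neg p?)^*\rangle\, q .$$
It says that a $q$-world can be reached by repeatedly taking an $a$-step to a $p$-world and then a $b$-step to a $\neg p$-world.

**Theorem 10.** *With at least two agents, no formula of DELC is equivalent to $\Pi$. Hence DELC is strictly less expressive than epistemic PDL over S5 models.*

*Proof.* Every DELC-formula has an equivalent in epistemic PDL (van Benthem, van Eijck and Kooi, 2006), so only the first statement needs proof. By Lemma 1, suppose that $A\in\mathrm{RL}$ is equivalent to $\Pi$. Let $\Phi$ be a closed set containing $A$, and write $\mathrm{tp}(j)$ for the $\Phi$-type of $j$ in $\mathcal S$. Choose even numbers $m<n$ with $\mathrm{tp}(m)=\mathrm{tp}(n)$. Since $\Pi$ holds at all even worlds, $A\in\mathrm{tp}(n)$.

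We build a model $\mathcal N$ in two steps. First, restrict $\mathcal S$ to $Z=\{m+1,\dots,n\}$, and put $n$ and $m+1$ in one $b$-cell. We call this part the *ring*. Second, for each $z\in Z$, add a disjoint copy $\mathcal S_z$ of $\mathcal S$ and one further copy $z'$ of the world $z$:

- if $z$ is even, $z'$ joins the $a$-cell of $z$ in the ring and the $b$-cell of $z$ in $\mathcal S_z$;
- if $z$ is odd, $z'$ joins the $b$-cell of $z$ in the ring and the $a$-cell of $z$ in $\mathcal S_z$.

The cells of all other agents are singletons. Each world has the valuation of the number $j$ that it copies, and is labelled by $\mathrm{tp}(j)$.

We check the conditions of Lemma 2. Condition (1) is clear. For each agent $c$, the labels in any $c$-cell of $\mathcal N$ are exactly the types in some $c$-cell of $\mathcal S$. For the $b$-cell that closes the ring, this is $\{m,m+1\}$. Condition (2) follows. For (3), let $\mathsf R_G(\mathsf E,e,F)$ belong to the label of $x$.

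Suppose that $a,b\in G$. Then a $G$-path with constant label leads from $x$ into some $\mathcal S_z$. We follow it while keeping the event $e$ fixed, and continue with a witness inside $\mathcal S_z$.

Otherwise, there is $c\in G$ such that all other agents of $G$ have singleton cells. Take a $c$-cell $Y$ of $\mathcal S$ whose types are the labels in the $c$-cell of $x$. Choose $w\in Y$ whose type is the label of $x$. Then choose a map from $Y$ into the $c$-cell of $x$ that sends $w$ to $x$, and each $y$ to a world labelled $\mathrm{tp}(y)$. A witness at $w$ stays over $Y$, and its image is the required path.

By Lemma 2, $A$ holds at the world $n$ of the ring. However, the worlds added to $a$-cells of the ring falsify $p$, and those added to $b$-cells of the ring satisfy $p$. So the program of $\Pi$ never leaves the ring. Since $q$ is false throughout the ring, $\Pi$ fails at $n$, a contradiction. ∎

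It follows that Theorem 6 cannot be strengthened to uniform interpolation.

**Corollary 11.** *With at least two agents, some DELC-formula has no strongest consequence in DELC over the atoms $p,q$.*

*Proof.* Write $\Box X$ for $K_a(p\to K_b(\neg p\to X))$, and let $B=r\wedge C_{\mathcal A}(r\to(\neg q\wedge\Box r))$. Suppose that $U$ is a strongest consequence of $B$ over $p,q$. Since $B$ entails every $\Box^n\neg q$, so does $U$, and thus $U\vDash\neg\Pi$. Conversely, every pointed model of $\neg\Pi$ becomes a model of $B$ when $r$ is interpreted as $\neg\Pi$. Hence $\neg\Pi\vDash U$. This contradicts Theorem 10. ∎

We now turn to languages with finitely many connectives. A formula $\kappa(x,X_1,\dots,X_n)$ of monadic second-order logic (MSO) over the relations $\sim_c$ defines a *static connective*: $\kappa(A_1,\dots,A_n)$ holds at $w$ iff $\kappa$ is true of $w$ and the truth sets of $A_1,\dots,A_n$. The Boolean connectives, common knowledge and relativised common knowledge are all of this kind. The following periodicity argument is in the tradition of Beauquier and Rabinovich (2002).

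**Theorem 12.** *Suppose that there are at least two agents, and let $\mathcal L$ be generated from the atoms by finitely many MSO-definable static connectives. Then some formula of DELC has no equivalent in $\mathcal L$.*

*Proof.* The relations of $\mathcal S$ are MSO-definable in $(\mathbb N,<)$. By the theorem of Büchi (1962), each connective $\kappa$ therefore has a finite Büchi automaton that accepts the characteristic word of $(\{j\},X_1,\dots,X_n)$ iff $\mathcal S\vDash\kappa(j,X_1,\dots,X_n)$. Let $N\ge2$ bound the number of sets of states of each of these automata.

Suppose that $X_1,\dots,X_n$ are eventually periodic with period $\pi$. Let $S_j$ be the set of states reachable after the first $j$ letters, with the first track unmarked. The truth of $\kappa$ at $j$ depends only on $S_j$ and on the suffix of the word of $(X_1,\dots,X_n)$ starting at $j$. For large $j$, this suffix depends only on $j\bmod\pi$, and $S_{j+\pi}$ is obtained from $S_j$ by a map that depends only on $j\bmod\pi$. The iterates of a map on at most $N$ elements are eventually periodic with period $N!$. So the truth set of $\kappa$ is eventually periodic with period $\pi N!$. By induction, the truth set in $\mathcal S$ of every formula of $\mathcal L$ is eventually periodic with period $2(N!)^k$, for some $k$.

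Let $d>N$ be prime. Define an event model $\mathsf Z$ on the integers modulo $2d$, with $a$-cells $\{2i+1,2i+2\}$, $b$-cells $\{2i,2i+1\}$, and singleton cells for the other agents. Odd events have precondition $p$, the event $0$ has precondition $\neg p$, and the other even events have precondition $\neg p\wedge\neg q$.

The worlds of $\mathcal S\times\mathsf Z$ are $(0,0)$ and the pairs $(j,i)$ with $j>0$ and $j\equiv i\pmod2$. Every step preserves $j-i$ modulo $2d$. Conversely, if $2d$ divides $j$, one can descend from $(j,0)$ to $(0,0)$. Hence $\langle\mathsf Z,0\rangle\hat C_{\mathcal A}q$ holds in $\mathcal S$ exactly at the multiples of $2d$. Every eventual period of this set is divisible by $d$, and $2(N!)^k$ is not. ∎

**Corollary 13.** *Suppose that there are at least two agents. A bisimulation-invariant logic that extends PALC, and is expressible in a language as in Theorem 12, has neither Craig interpolation nor the projective Beth property. In particular, over S5, both properties fail for PALC and for the logic of relativised common knowledge.*

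*Proof.* The first statement follows from Theorems 9 and 12. For the second, relativised common knowledge requires only one binary connective for each group, and PALC translates into it (van Benthem, van Eijck and Kooi, 2006). ∎

## 8. Conclusions

Over S5, with finite S5 event models, DELC has Craig interpolation, and it is the least bisimulation-invariant extension of PALC that does. With at least two agents, relativised common knowledge is too weak to supply the missing interpolants, while epistemic PDL expresses more than is needed. Event models supply exactly what is needed, and they do so without factual change.

This has a consequence for dynamic proof theory. Any general procedure that extracts bisimulation-invariant interpolants from derivations in PALC must produce formulas with the full expressive power of DELC. So in the presence of common knowledge, a representation of arbitrary events, such as an event store, is relevant even when the formulas to be proved contain only public announcements.

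Several questions remain. Our proof is semantic, and it would be useful to obtain the event model $\mathsf D$ of Theorem 6 directly from a split hypersequent derivation. We have not determined the optimal size of interpolants. Finally, Lemma 8 uses announcements, and so it leaves open which logic, if any, is the least extension with interpolation of static S5 with common knowledge.
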